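# A Short Proof of the Impossibility Theorem for Anomaly Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Wyke and Urner showed that no distance-based anomaly detection method satisfies Scale Invariance, Richness and Consistency together. We prove this theorem, with its axioms unchanged, by a single rescaling. The argument is adapted from the clustering literature, and it rests on the fact that Richness asks for an input without outliers. A second short argument shows that the impossibility persists when Richness is required only for two strictly nested outlier sets, which may both be nonempty. The rescaling also shows that Consistency and Richness, with the empty set included as in the original axiom, are incompatible with the Exile axiom. This corrects one case of a companion result.

## 1 Introduction

### 1.1 Background

An anomaly detector has no labels against which its answers can be checked. One way to assess it is to list properties it ought to have, and to ask which of them can hold together. Wyke and Urner [5, 6] took this approach for methods that see only pairwise distances. Their main theorem says that three such properties conflict: the unit of length is irrelevant (Scale Invariance), every set of at most half the points can be the outlier set (Richness), and tightening the inliers while pushing the outliers away does not change the answer (Consistency).

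### 1.2 Organization

Section 2 discusses earlier proofs and the origin of the ideas used here. Section 3 gives the definitions and all proofs, which use no outside results. Section 4 concludes. Numbered references to the work of Wyke and Urner follow the thesis [5].

### 1.3 Theory

Suppose a method finds no outliers under some metric. Consistency then lets us shrink the distances in any way without creating one. Every metric on the same distinct points is such a shrinking once it is scaled down far enough. So a scale invariant method never finds an outlier on these points, and Richness fails.

That is the whole proof of the main theorem (Theorem 1). The original proof uses the outlier sets $\{1\}$ and $\{1,2\}$ rather than the empty set. Theorem 2 recovers that form of the result as well, and extends it to any two strictly nested sets.

## 2 Related Work

### 2.1 Axiomatic analysis of anomaly detection

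The only earlier proof of the theorem that we know is that of Wyke and Urner [5, Theorem 1]. It moves two four-point configurations onto the real line, and then adjusts them until one is a consistent transformation of the other. Table 1 compares it with the proofs below.

| | Proof in [5] | Theorem 1 | Theorem 2 |
|---|---|---|---|
| Outlier sets used | $\{1\},\{1,2\}$ | $\emptyset,\{1\}$ | any $A\subsetneq B$ |
| Auxiliary metrics, counting rescalings | 4 | 1 | 2 |
| Constants chosen | 6 | 1 | 2 |
| Applications of Consistency | 4 | 1 | 2 |

*Table 1: Ingredients of the three arguments. Each applies Scale Invariance once.*

### 2.2 Axiomatic analysis of clustering

The three axioms descend from those of Kleinberg [3], and so do the ideas in this note. Rescaling one distance function until it dominates another, and then applying Consistency at a trivial partition, is the textbook proof of Kleinberg's impossibility theorem [4, Chapter 22]. Browet, Hendrickx and Sarlette [1, Theorem 1] use the same device for community detection, and Garg and Kalai [2, Section 4] describe its two-point case. Theorem 2 is the analogue of Kleinberg's result that a scale invariant and consistent clustering function never outputs both a partition and a proper refinement of it [3, Theorem 3.1].

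Our contribution is to observe that these ideas apply to the anomaly detection axioms, for which [5] developed a separate argument. The link is to view the inliers as one cluster and each outlier as a cluster of its own. The two notions of consistent transformation then agree, and the empty outlier set becomes the one-cluster partition.

## 3 Theory

### 3.1 Setup

#### 3.1.1 Notation and basic definitions

Let $[n]=\{1,\dots,n\}$. Fix a dataset $S=(x_1,\dots,x_n)$ of $n\ge 2$ distinct points. We will show that the axioms already conflict on this one dataset. This covers the setting of [5], which assumes $n\geq 4$. Datasets with repeated points are also allowed there, but we will not need them.

A *metric* always means a metric on the points of $S$, so distinct points are at positive distance. We abbreviate $d(x_i,x_j)$ to $d(i,j)$, and write $d'\le d$ if $d'(i,j)\le d(i,j)$ for all $i,j$. For $\alpha>0$, the metric $\alpha d$ multiplies every distance of $d$ by $\alpha$.

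**Definition 1** (Anomaly detection method). An *anomaly detection method* $f$ assigns to each input $(S,d)$ a set $f(S,d)\subseteq[n]$. The indices in this set are the *outliers*, and the others are the *inliers*.

**Definition 2** (Consistent transformation). A metric $d'$ is a *consistent transformation* of $d$ with respect to $f$ if

- $d'(i,j)\le d(i,j)$ whenever neither $i$ nor $j$ is in $f(S,d)$, and
- $d'(i,j)\ge d(i,j)$ whenever at least one of $i,j$ is in $f(S,d)$.

#### 3.1.2 Axioms for anomaly detection

On the dataset $S$, the axioms of [5, Section 3.1.2] that concern us read as follows.

1. **Scale Invariance** (SI). $f(S,\alpha d)=f(S,d)$ for every metric $d$ and every $\alpha>0$.
2. **Richness** (R). Every $A\subseteq[n]$ with $|A|\le n/2$ equals $f(S,d)$ for some metric $d$ with $d(i,j)>0$ for all $i\neq j$.
3. **Consistency** (C). $f(S,d')=f(S,d)$ whenever $d'$ is a consistent transformation of $d$.
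4. **Exile** (E). If $\min_{i\ne e}d(e,i)>\max_{i,j\ne e}d(i,j)$, then $e\in f(S,d)$.

The set $A=\emptyset$ is part of (R), both in its wording and in its use in [5]. The proofs of Observations 5 and 6 there check this case explicitly.

### 3.2 Relationships between the Axioms

#### 3.2.1 Inconsistency of (SI), (R) and (C)

We begin with the main theorem.

**Theorem 1** (Wyke and Urner). *Every anomaly detection method violates at least one of (SI), (R) and (C).*

*Proof.* Suppose $f$ satisfies all three. By (R), there are metrics $d_0$ and $d_1$ with $f(S,d_0)=\emptyset$ and $f(S,d_1)=\{1\}$. Put
$$\alpha=\min_{i\ne j}\frac{d_0(i,j)}{d_1(i,j)}>0,$$
so that $\alpha d_1\le d_0$. There are no outliers under $d_0$, so this inequality says exactly that $\alpha d_1$ is a consistent transformation of $d_0$. Hence
$$\{1\}=f(S,d_1)\overset{\text{(SI)}}{=}f(S,\alpha d_1)\overset{\text{(C)}}{=}f(S,d_0)=\emptyset,$$
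a contradiction. $\square$

#### 3.2.2 Inconsistency without the empty set

Removing $\emptyset$ from (R) does not avoid the conflict. The same rescaling works with one more step, in which the outliers of the smaller set are moved away.

**Theorem 2.** *Let $f$ satisfy (SI) and (C), and let $d_A,d_B$ be metrics on the distinct points of $S$ with outputs $A=f(S,d_A)$ and $B=f(S,d_B)$. If $A\subseteq B$, then $A=B$.*

*Proof.* As before, choose $\alpha>0$ with $\alpha d_B\le d_A$. Let $M$ be the largest distance under $d_A$, and define
$$d(i,j)=\begin{cases}M&\text{if } i\neq j \text{ and } \{i,j\}\cap A\ne\emptyset,\\ \alpha d_B(i,j)&\text{otherwise.}\end{cases}$$
This function is symmetric and vanishes exactly when $i=j$. A triangle with a vertex in $A$ has two sides equal to $M$ and a third of length at most $M$. Every other triangle is a triangle of $\alpha d_B$. So $d$ is a metric.

For distinct $i,j$ outside $A$ we have $d(i,j)=\alpha d_B(i,j)\le d_A(i,j)$. For all other distinct $i,j$ we have $d(i,j)=M\ge d_A(i,j)$. Thus $d$ is a consistent transformation of $d_A$, and (C) gives $f(S,d)=A$.

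By (SI), the outlier set under $\alpha d_B$ is $B$. We have $d\ge\alpha d_B$ on all pairs, with equality on pairs outside $A$, and these include all pairs outside $B$. Thus $d$ is also a consistent transformation of $\alpha d_B$, and (C) gives $f(S,d)=B$. $\square$

In particular, a method satisfying (SI) and (C) cannot output both $\{1\}$ and $\{1,2\}$ on $S$. These are the two instances of (R) used in [5].

**Remark 1.** The proof of Theorem 1 only rescales a metric supplied by (R). It therefore applies when the inputs are restricted to any class of metrics closed under scaling, such as the point configurations in a fixed Euclidean space.

The case $A=\{1\}$ of Theorem 2 also holds in a fixed Euclidean space. To define $d$, take a configuration realizing $\alpha d_B$ and move $x_1$ to distance at least $M$ from all other points. The last two paragraphs of the proof then apply, with $d(i,j)\ge M$ in place of $d(i,j)=M$.

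#### 3.2.3 Inconsistency of (R), (C) and (E)

The condition in (E) is unaffected by scaling, so (E) can replace (SI) in the proof of Theorem 1.

**Observation 3.** *Every anomaly detection method violates at least one of (R), (C) and (E), where (R) includes $A=\emptyset$ as stated above.*

*Proof.* Suppose $f$ satisfies all three, and use (R) to pick $d_0$ with $f(S,d_0)=\emptyset$. Let $d_1$ be the metric that puts $x_1$ at distance $2$ from every other point, and the remaining points at distance $1$ from each other. Choose $\alpha>0$ with $\alpha d_1\le d_0$. Then (C) gives $f(S,\alpha d_1)=\emptyset$, while (E) gives $1\in f(S,\alpha d_1)$. $\square$

**Remark 2.** Observation 3 contradicts the part of [5, Theorem 2] asserting that (C) and (R) can be satisfied together with (E). The rule $\mathsf{exthres}{-}\tau$, proposed for this purpose in [5, Remark 4], flags every point whose nearest neighbour is at distance at least $\tau$, as well as any point meeting the condition in (E).

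This rule violates (C). Take $\tau=10$ and four points on the line. At positions $0,1,2,3$ it flags nothing. Moving the points to $0,\,0.5,\,0.6,\,0.7$ shortens every distance, which is a consistent transformation, yet the first point is now flagged. The main theorem of [5] does not depend on this claim.

## 4 Conclusion

The impossibility theorem of Wyke and Urner follows from one rescaling and one application of Consistency. Theorem 2 shows how far Richness would have to be weakened to escape it: on a fixed dataset of distinct points, a scale invariant and consistent method can never have one possible outlier set strictly inside another.

## Bibliography

[1] A. Browet, J. M. Hendrickx, and A. Sarlette. "Incompatibility boundaries for properties of community partitions". arXiv:1603.00621, 2016.

[2] Vikas K. Garg and Adam T. Kalai. "Supervising Unsupervised Learning". arXiv:1709.05262, 2017.

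[3] Jon M. Kleinberg. "An Impossibility Theorem for Clustering". In: *Advances in Neural Information Processing Systems 15 (NIPS)*. MIT Press, 2002.

[4] Shai Shalev-Shwartz and Shai Ben-David. *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press, 2014.

[5] Chester Wyke. *An Axiomatic Perspective on Anomaly Detection*. MSc thesis, York University, 2024.

[6] Chester Wyke and Ruth Urner. "An Axiomatic Perspective on Anomaly Detection". In: *27th European Conference on Artificial Intelligence (ECAI)*. 2024.
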